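# A Short Proof of the Convergence Rate of Monotone Empirical Bayes Tests Based on Kernel Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gupta and Li (2001) showed that, in any continuous one-parameter exponential family, a monotone empirical Bayes test built from kernels of growing order has regret $o((\ln n)^{3+\epsilon}/n)$. We give a short elementary proof for the same test under the same assumptions. No normal approximation is needed. One fourth-moment bound controls the chance that the kernel estimate has the wrong sign at a point, and Minkowski's inequality integrates this bound.

The argument also shows that a variant of the test has regret $O((\ln n)^3/n)$. A direct proof of the lower bound of order $1/n$ is included.

*AMS Classification:* 62C12.

*Keywords:* Empirical Bayes, monotone test, regret, Legendre polynomials, rate of convergence.

## 1. Introduction

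Given $\theta$, let $X$ have the density

$$f(x|\theta)=c(\theta)e^{\theta x}h(x),\qquad -\infty\le a<x<b\le\infty, \tag{1.1}$$

with $h$ positive and continuous. The parameter is drawn from an unknown prior $G$ on a set $\Omega\subset\{\theta:c(\theta)>0\}$. One must choose between $H_0:\theta\le\theta_0$ and $H_1:\theta>\theta_0$, and a wrong choice costs $|\theta-\theta_0|$. A test $\delta$ chooses $H_1$ with probability $\delta(X)$. Its Bayes risk is written $R(G,\delta)$, and $\delta_G$ denotes the Bayes test.

An empirical Bayes test $\delta_n$ may also use past data $X_1,\dots,X_n$, which are independent copies of $X$. Its regret is $R(G,\delta_n)-R(G,\delta_G)$, the first risk being averaged over the past data. It is a monotone empirical Bayes test (MEBT) if $\delta_n(x)=I_{[x\ge c_n]}$ for a statistic $c_n=c_n(X_1,\dots,X_n)$.

The main theorem of Gupta and Li (2001), their Theorem 4.1, states that their kernel sequence MEBT has regret $o((\ln n)^{3+\epsilon}/n)$ whenever $E|\theta|<\infty$ and $\delta_G$ is nondegenerate. Their proof uses nine lemmas and the nonuniform Berry–Esseen theorem (Petrov (1995), Theorem 5.16). It requires two-sided variance bounds and a third-moment bound for the kernel estimate, as well as both the second and the fourth moment of the error in $c_n$.

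We reprove the theorem from three facts. The function $w$ whose sign gives the Bayes test has a linear lower bound about its root $c_G$. The regret is at most a constant times $E(c_n-c_G)^2$. The kernel estimate of $w$ has $L^4$ error of an explicit order $d_n$ near $c_G$. By the inequalities of Markov and Minkowski, the $L^2$ error of $c_n$ then comes down to the integral

$$\int_{-\infty}^{\infty}\min\{1,d^2/y^2\}\,dy=4d,\qquad d>0, \tag{1.2}$$

with $d$ of order $d_n$. Apart from elementary inequalities, we quote only textbook properties of the Legendre polynomials.

The empirical Bayes approach is due to Robbins (1956). Johns and Van Ryzin (1972) obtained rates for the present problem, and the use of Markov's inequality for the probability of a wrong sign goes back to them. Monotone tests were studied by Van Houwelingen (1976), Stijnen (1985) and Karunamuni and Yang (1995). For a normal mean, Liang (2000) and Pensky (2003) obtained the rate $(\ln n)^{3/2}/n$. The closest work is that of Gupta and Li (2001), whose journal version is Li and Gupta (2002); all our comparisons refer to the 2001 report. From it we take the test, the use of Taylor's expansion for the bias, and the separate treatment of points near to and far from $c_G$. We know of no simpler earlier proof for the general family (1.1).

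Sections 2 and 3 state the three facts, and Section 4 gives the rates. Section 5 concerns the lower bound. Proofs are collected in Section 6, where 6.1–6.4 make up the whole proof of the main theorem.

## 2. Preliminary

Put

$$\alpha_G(x)=\int c(\theta)e^{\theta x}dG(\theta),\qquad w(x)=\int(\theta_0-\theta)c(\theta)e^{\theta x}dG(\theta).$$

The marginal density of $X$ is $\alpha_Gh$, and $w(x)=\alpha_G(x)(\theta_0-E[\theta|X=x])$. Our standing assumptions are that $E|\theta|<\infty$ and that $\delta_G$ is nondegenerate, meaning

$$\lim_{x\downarrow a}E[\theta|X=x]<\theta_0<\lim_{x\uparrow b}E[\theta|X=x].$$

Thus $w$ takes both signs. We write $\|Y\|_q=(E|Y|^q)^{1/q}$. The letter $C$ denotes constants that depend only on $G$, $h$ and $\theta_0$.

Since $h$ is positive and continuous, each $x\in(a,b)$ admits numbers $r\in(0,1]$ and $\eta>0$ such that

$$(x-2r,x+2r)\subset(a,b)\quad\text{and}\quad h\ge\eta\ \text{ on }(x-2r,x+2r). \tag{2.1}$$

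**Lemma 2.1.** *Under (2.1), the numbers $A_k=(r^k/k!)\int\theta^kc(\theta)e^{\theta x}dG(\theta)$ satisfy*

$$\sum_{k\ge0}|A_k|\le\frac1{r\eta},\qquad \alpha_G(x+s)=\sum_{k\ge0}A_k(s/r)^k\quad\text{for }|s|\le r. \tag{2.2}$$

In particular, $\alpha_G$ is analytic, its derivatives may be taken under the integral sign, and $w=\theta_0\alpha_G-\alpha_G'$.

**Lemma 2.2.** *There are $c_G\in(a,b)$ and $\kappa>0$ such that $w(x)$ has the sign of $c_G-x$ and*

$$|w(x)|\ge\kappa e^{\theta_0x}|x-c_G|,\qquad a<x<b. \tag{2.3}$$

*Moreover,*

$$\rho(t):=\int_t^{c_G}w(x)h(x)\,dx\le C\min\{1,(t-c_G)^2\},\qquad a\le t\le b. \tag{2.4}$$

By Fubini's theorem, $R(G,\delta)=E(\theta-\theta_0)^++\int\delta wh\,dx$. Hence $\delta_G=I_{[x\ge c_G]}$, and an MEBT with threshold $c_n$ has regret

$$R(G,\delta_n)-R(G,\delta_G)=E\rho(c_n)\le C\,E(c_n-c_G)^2. \tag{2.5}$$

## 3. Kernel Sequence Method

Let $v\ge2$ be an integer and $i\in\{0,1\}$. There is exactly one polynomial $K_{iv}$ of degree less than $v$ such that

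$$\int_{-1}^1K_{iv}(t)Q(t)\,dt=Q^{(i)}(0)\quad\text{for all polynomials $Q$ of degree less than } v. \tag{3.1}$$

The Legendre polynomials $L_k$ are orthogonal on $[-1,1]$ with $\int_{-1}^1L_k^2=(k+\frac12)^{-1}$, so

$$K_{iv}(t)=\sum_{k<v}(k+\tfrac12)L_k^{(i)}(0)L_k(t). \tag{3.2}$$

Set $K_{iv}=0$ outside $[-1,1]$. These are the minimum variance kernels of Gasser, Müller and Mammitzsch (1985). For a bandwidth $u>0$, the estimate of $w(x)$ is

$$W_n(x)=\frac1n\sum_{j=1}^nV_j,\qquad V_j=\frac{K((X_j-x)/u)}{u^2h(X_j)},\qquad K=\theta_0uK_{0v}-K_{1v}. \tag{3.3}$$

**Lemma 3.1.** *Suppose that (2.1) holds and that*

$$v^2/n\le u/r\le n^{-1/(2v)}. \tag{3.4}$$

*Then*

$$\|W_n(x)-w(x)\|_4^2\le\frac{9(1+|\theta_0|)^2}{r\eta^2}\cdot\frac{v^3}{nu^3}.$$

Let $\pi_n(x)$ be the probability that $I_{[W_n(x)>0]}\ne I_{[w(x)>0]}$. On this event $|W_n(x)-w(x)|\ge|w(x)|$. So, under the conditions of Lemma 3.1, Markov's inequality for the fourth moment and (2.3) give

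$$\sqrt{\pi_n(x)}\le\min\Big\{1,\ \frac{Ce^{-2\theta_0x}}{r\eta^2}\cdot\frac{v^3}{nu^3}\cdot\frac1{(x-c_G)^2}\Big\}. \tag{3.5}$$

This is all we shall need to know about $W_n$.

## 4. MEBT for the General Exponential Family

We now describe the test of Gupta and Li. Let $\epsilon_n>0$ tend to zero slowly, in the sense that $1/\epsilon_n=n^{o(1)}$ (see Remark 4.1). Put $u=\epsilon_n^{1/3}$, and let $v=v_n$ be integers with $u^v=n^{-1+o(1)}$. Then $v\sim\ln n/\ln(1/u)$, so $v\to\infty$ and $v=o(\ln n)$.

Take $a_n\downarrow a$ and $b_n\uparrow b$ such that, for large $n$,

$$|a_n|,|b_n|\le\ln\ln n,\qquad h\ge u\ \text{ on }(a_n,b_n). \tag{4.1}$$

Any sufficiently slow exhaustion of $(a,b)$ by compact intervals will do, because $h$ has a positive minimum on each of them and $u\to0$. With $c_{1n}=a_n+u+u^{1/3}$ and $c_{2n}=b_n-u-u^{1/3}$, define for large $n$

$$c_n=c_{1n}+\int_{c_{1n}}^{c_{2n}}I_{[W_n(x)>0]}\,dx,\qquad\delta_n(x)=I_{[x\ge c_n]}. \tag{4.2}$$

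**Theorem 4.1** (Gupta and Li). *If $E|\theta|<\infty$ and $\delta_G$ is nondegenerate, then*

$$R(G,\delta_n)-R(G,\delta_G)=O\Big(\frac{v^3}{nu^3}\Big)=o\Big(\frac{(\ln n)^3}{n\epsilon_n}\Big).$$

*In particular, the regret is $o((\ln n)^{3+\epsilon}/n)$ whenever $1/\epsilon_n=O((\ln n)^\epsilon)$. For $\epsilon_n=1/\ln\ln n$ this holds for every $\epsilon>0$.*

**Remark 4.1.** Gupta and Li leave the speed of $\epsilon_n\to0$ implicit. Some restriction is needed, since for $\epsilon_n=1/n$ the variance of $W_n(x)$ does not tend to zero. The bound they derive is $o((\ln n)^3/(n\epsilon_n))$, which yields their stated rate when $1/\epsilon_n=O((\ln n)^\epsilon)$. Every such sequence is covered above. Their conditions on $v$, $a_n$ and $b_n$ imply ours.

**Remark 4.2.** Gupta and Li list the coefficients of their kernels. For either parity of $v$, these kernels have degree less than $v$ and their moment conditions imply (3.1), so they are the kernels (3.2). The printed coefficients of $K_{1v}$ have a sign slip: they give $K_{13}(t)=-3t/2$, whereas the moment conditions require $3t/2$. We follow the moment conditions.

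The bound (3.5) also shows how to remove $\epsilon$. Instead of discarding the points near $a$ and $b$, we give them a small fixed weight. Define the positive continuous functions

$$r(x)=\tfrac13\min\{1,x-a,b-x\},\qquad\eta(x)=\min_{|y-x|\le2r(x)}h(y),$$

$$p(x)=\min\{e^{-|x|},\ e^{2\theta_0x}r(x)^4\eta(x)^2\}.$$

None of them involves $G$ or $n$. Let $W_n^*(x)$ be (3.3) with $u=r(x)/2$ and $v=\lceil\ln n\rceil$. Define $c_n^*\in[a,b]$ and $\delta_n^*$ by

$$\int_a^{c_n^*}p(x)\,dx=\int_a^bI_{[W_n^*(x)>0]}\,p(x)\,dx,\qquad\delta_n^*(x)=I_{[x\ge c_n^*]}. \tag{4.3}$$

Matching the mass of the acceptance region is the classical way to make a test monotone; see Karlin and Rubin (1956) and Van Houwelingen (1976). Here the weight is chosen to cancel the factor in (3.5) that depends on the local behaviour of the family.

**Theorem 4.2.** *If $E|\theta|<\infty$ and $\delta_G$ is nondegenerate, then $R(G,\delta_n^*)-R(G,\delta_G)=O((\ln n)^3/n)$.*

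## 5. Lower Bound

For completeness we also treat Theorem 5.1 of Gupta and Li (2001), which they derive from results of Donoho and Liu (1991). Le Cam's (1973) two-point method, applied to priors with two atoms, gives it directly. Suppose that $[\theta_0-\tau,\theta_0+\tau]\subset\Omega$ for some $\tau>0$. Let $\mathcal G$ be the class of priors on this interval and $\mathcal D$ the class of all MEBTs.

**Theorem 5.1** (Gupta and Li). *There is $l>0$ such that, for all $n$,*

$$\inf_{\delta_n\in\mathcal D}\ \sup_{G\in\mathcal G}\ [R(G,\delta_n)-R(G,\delta_G)]\ge l/n.$$

## 6. Proofs

**6.1. Proof of Lemma 2.1.** Integrate the density $f(\cdot|\theta)$ over $(x+r,x+2r)$ if $\theta\ge0$, and over $(x-2r,x-r)$ if $\theta<0$. In both cases

$$r\eta\,c(\theta)e^{\theta x+|\theta|r}\le1.$$

Expanding $e^{|\theta|r}$ and integrating against $G$ gives the first part of (2.2). It also justifies termwise integration of the series for $e^{\theta s}$ when $|s|\le r$, which gives the second part. ∎

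**6.2. Proof of Lemma 2.2.** Since $w$ takes both signs, it has a zero $c_G$, and $G$ has mass on both sides of $\theta_0$. The function $g(x)=-e^{-\theta_0x}w(x)$ has derivative

$$g'(x)=\int(\theta-\theta_0)^2c(\theta)e^{(\theta-\theta_0)x}dG(\theta).$$

The contribution of $\{\theta>\theta_0\}$ is positive and increasing in $x$. That of $\{\theta<\theta_0\}$ is positive and decreasing. If $\kappa$ is the smaller of their values at $c_G$, then $g'\ge\kappa$ throughout $(a,b)$. This gives the sign of $w$ and (2.3).

Near $c_G$ we have $|w(x)|h(x)\le C|x-c_G|$, and hence $\rho(t)\le C(t-c_G)^2$. For all $t$ we have $\rho(t)\le\int|w|h\le E|\theta-\theta_0|<\infty$. These two bounds give (2.4). ∎

**6.3. Proof of Lemma 3.1.** We use the following standard facts (Szegő (1975)): $|L_k|\le1$ on $[-1,1]$, $L_{2j}'(0)=0$, and

$$|L_{2j+1}'(0)|=(2j+1)\prod_{i=1}^j\frac{2i-1}{2i}.$$

Since $(2i)^2\ge(2i-1)(2i+1)$, the square of the product is at most $1/(2j+1)$. Thus $|L_k'(0)|\le\sqrt k$. By (3.4), $u\le r\le1$, so $|\theta_0uL_k(0)-L_k'(0)|\le(1+|\theta_0|)\sqrt v$ for $k<v$. Also $\sum_{k<v}(k+\frac12)=v^2/2$. With $N=(1+|\theta_0|)v^{3/2}$, it follows from (3.2) that

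$$|K|\le vN/2,\qquad\int K^2\le N^2/2,\qquad\int|K|\le N,$$

the last by Cauchy–Schwarz. Put $\sigma=N/(\eta\sqrt{ru^3})$. We must show that $\|W_n(x)-w(x)\|_4\le3\sigma/\sqrt n$.

Insert the series (2.2) into $EV_1=u^{-1}\int_{-1}^1K(t)\alpha_G(x+ut)\,dt$. By (3.1), the terms with $k<v$ contribute $\theta_0A_0-A_1/r=w(x)$. The remaining terms give

$$|EV_1-w(x)|\le\frac{N(u/r)^v}{ur\eta}=\sigma(u/r)^{v+1/2}\le\frac\sigma{\sqrt n}. \tag{6.1}$$

On $[x-u,x+u]$ we have $h\ge\eta$ and, by (2.2), $\alpha_G\le1/(r\eta)$. Hence

$$EV_1^2=\frac1{u^3}\int_{-1}^1K(t)^2\frac{\alpha_G(x+ut)}{h(x+ut)}\,dt\le\sigma^2,\qquad|V_1|\le\frac{vN}{2u^2\eta}=\frac{\sigma v}2\sqrt{\frac ru}\le\frac{\sigma\sqrt n}2.$$

So $Z_j=V_j-EV_j$ satisfies $EZ_j^2\le\sigma^2$ and $|Z_j|\le\sigma\sqrt n$, whence $EZ_j^4\le n\sigma^4$. By independence,

$$E\Big(\frac1n\sum_{j=1}^nZ_j\Big)^4=\frac{nEZ_1^4+3n(n-1)(EZ_1^2)^2}{n^4}\le\frac{4\sigma^4}{n^2}.$$

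With (6.1), this gives $\|W_n(x)-w(x)\|_4\le(1+\sqrt2)\sigma/\sqrt n$. ∎

**6.4. Proof of Theorem 4.1.** Put $d_n=(v^3/(nu^3))^{1/2}$, so that $d_n=n^{-1/2+o(1)}$. By (2.5) it suffices to show that $\|c_n-c_G\|_2=O(d_n)$. For large $n$ we have $c_{1n}<c_G<c_{2n}$, and therefore

$$c_n-c_G=\int_{c_{1n}}^{c_{2n}}\big(I_{[W_n(x)>0]}-I_{[w(x)>0]}\big)\,dx.$$

Minkowski's integral inequality gives

$$\|c_n-c_G\|_2\le\int_{c_{1n}}^{c_{2n}}\sqrt{\pi_n(x)}\,dx. \tag{6.2}$$

Fix $r_0\in(0,1]$ with $[c_G-3r_0,c_G+3r_0]\subset(a,b)$, and let $\eta_0$ be the minimum of $h$ on this interval. For $x\in[c_{1n},c_{2n}]$, condition (2.1) holds with

$$(r,\eta)=\begin{cases}(r_0,\ \eta_0)&\text{if }|x-c_G|\le r_0,\\(u^{1/3}/2,\ u)&\text{otherwise, by (4.1).}\end{cases}$$

In both cases $u\le u/r\le2u^{2/3}$ for large $n$. Since $v^2/n=o(u)$ and $n^{-1/(2v)}=u^{1/2+o(1)}$, condition (3.4) holds for large $n$, uniformly in $x$. So (3.5) applies.

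The factor $e^{-2\theta_0x}/(r\eta^2)$ in (3.5) is at most $C$ in the first case. In the second it is at most $2(\ln n)^{2|\theta_0|}u^{-7/3}=n^{o(1)}$. By (6.2) and (1.2),

$$\|c_n-c_G\|_2\le\int_{-\infty}^\infty\min\Big\{1,\frac{Cd_n^2}{y^2}\Big\}dy+n^{o(1)}d_n^2\int_{|y|>r_0}\frac{dy}{y^2}=O(d_n).$$

Finally, $d_n^2=o((\ln n)^3/(n\epsilon_n))$, because $v=o(\ln n)$ and $u^3=\epsilon_n$. ∎

**6.5. Proof of Theorem 4.2.** At every $x$, condition (2.1) holds with $(r(x),\eta(x))$. Condition (3.4) holds as soon as $2v^2\le n$, because $u/r=1/2<e^{-1/2}\le n^{-1/(2v)}$. Let $\pi_n$ now refer to $W_n^*$. By (3.5) and the choice of $p$,

$$p(x)\sqrt{\pi_n(x)}\le\min\Big\{1,\frac{Cv^3}{n(x-c_G)^2}\Big\}.$$

Subtract $\int_a^{c_G}p=\int_a^bI_{[w>0]}\,p$ from the first equation in (4.3). Minkowski's inequality and (1.2) then give

$$\Big\|\int_{c_G}^{c_n^*}p\Big\|_2\le\int_a^bp\sqrt{\pi_n}\le C\sqrt{v^3/n}.$$

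Since $p$ is positive and continuous, $\min\{1,|t-c_G|\}\le C|\int_{c_G}^tp|$ for $t\in[a,b]$. By (2.4), the regret $E\rho(c_n^*)$ is at most $Cv^3/n$. ∎

**6.6. Proof of Theorem 5.1.** For $s\in(a,b)$, let $G_s$ put masses proportional to $e^{\mp\tau s}/c(\theta_0\pm\tau)$ at the points $\theta_0\pm\tau$. The corresponding marginal density and function $w$ are

$$f_s(x)=m(s)e^{\theta_0x}h(x)\cosh\tau(x-s),\qquad w_s(x)=-\tau m(s)e^{\theta_0x}\sinh\tau(x-s),$$

where the normalizing factor $m$ is positive and continuous. Thus $c_{G_s}=s$. Write $\rho_s$ for the function in (2.4) under $G_s$.

Fix $s$ and $\lambda\in(0,1/(8\tau)]$ with $[s,s+\lambda]\subset(a,b)$, and put $t=s+\lambda/\sqrt n$. On $[s,t]$ we have $|w_s|h\ge l_1|x-s|$ and $|w_t|h\ge l_1|x-t|$, with $l_1>0$ independent of $n$. Any threshold $z$ is either at least $(s+t)/2$ or at most $(s+t)/2$, so

$$\rho_s(z)+\rho_t(z)\ge l_1(t-s)^2/8=l_1\lambda^2/(8n). \tag{6.3}$$

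The function $\ln\cosh$ is 1-Lipschitz, and $f_s$ and $f_t$ both integrate to one. Hence $|\ln(m(t)/m(s))|\le\tau(t-s)$ and $|\ln(f_t/f_s)|\le2\tau(t-s)\le1/(4\sqrt n)$. It follows that $|f_t/f_s-1|\le1/(2\sqrt n)$. The joint densities $F_s$ and $F_t$ of the past data therefore satisfy

$$\Big(\int|F_t-F_s|\Big)^2\le\int\frac{F_t^2}{F_s}-1\le\Big(1+\frac1{4n}\Big)^n-1<1,$$

and so $\int\min\{F_s,F_t\}\ge1/2$. Take $z$ in (6.3) to be the threshold of any MEBT, and integrate against $\min\{F_s,F_t\}$. The regrets under $G_s$ and $G_t$ sum to at least $l_1\lambda^2/(16n)$, which proves the theorem. ∎
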